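\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Asymptotically Optimal Output Consensus of Uncertain Multi-Agent Systems That Exchange Only Noisy Outputs: Noise and Saturation Act as a Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best worst-case accuracy of leader-follower output consensus when agents receive nothing but noisy outputs. The followers are heterogeneous lower triangular systems of order $n\ge2$ with mismatched uncertainties, on a directed graph rooted at the leader. The noises are merely measurable, with bounds $\delta_i$ comparable to a small number $\delta$. The leader has a bounded state and an unknown input bounded by $L$. The $n$-th derivative of the true output of follower $i$ is limited to $M_i>L$. It is proved that follower $j$ then acts as a delay of length $(2\,n!\,\delta_j/M_j)^{1/n}$. Let $T_i$ be the least total delay between the leader and follower $i$. In the range $\delta^{1/(n+1)}\ll T_i\ll1$, the minimax error over all causal protocols is $(1+o(1))\gamma_n(M_i/L)LT_i^n$. Here $\gamma_n$ is the value of a single-agent tracking problem with unit delay, and $\gamma_2(\mu)=(\mu+1)/(2\mu-2)$. One protocol attains this value for all such followers at once. It uses a common clock and combines active disturbance rejection control with signalling through motion. At every depth $D$, the minimax error has order $\min\{1,\delta D^n\}$. This order is attained by a protocol, tuned by depth, that is linear and time-invariant after a start-up phase.
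\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{eader}-follower consensus asks a multi-agent system (MAS) to reproduce the motion of a leader that only a few agents can observe. For uncertain and disturbed agents, active disturbance rejection control (ADRC) is a natural tool: an extended state observer (ESO) estimates the total disturbance, and the control cancels it \cite{han,gao}. A change of coordinates extends the method to uncertainties outside the input channel \cite{guowu}. Consensus protocols that actively reject such mismatched terms are given in \cite{wang,ran}.

Li, Wu, Deng and Zhao \cite{source} considered heterogeneous lower triangular agents on a directed graph, with mismatched uncertainties, measurement noises and saturated feedback. They made the consensus error arbitrarily small. Their setting has three special features. The noise has $n+1$ bounded derivatives, and it is the noisy output that is driven to consensus. Neighbors exchange their observer states without error. Every follower knows the input of the leader. This leaves open how well the \emph{true} outputs can agree when noisy outputs are all that passes between agents.

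Earlier work shows that the answer should depend on the size of the network. Identical linear predecessor-following controllers amplify disturbances exponentially along a string of vehicles \cite{seiler}. Related limits hold for classes of heterogeneous linear controllers \cite{middleton} and for local linear feedback on lattices \cite{bamieh}. Gains that grow along the string can keep spacings bounded \cite{khatir}, and a recent design treats input limits using measured gaps and velocities \cite{trakas}. The closest result is due to Farnam and Sarlette \cite{farnam}. They use a finite speed of propagation to rule out string stability for identical nonlinear digital controllers of double integrators with relative measurements. That speed is set by the sampling period, so their bound vanishes with the period. To our knowledge, no earlier result identifies the optimal error over all causal protocols under both noise and saturation.

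The contribution of this paper has two parts. Both concern small noise bounds $\delta_i$ of a common order $\delta$, a bounded leader with $|y_0^{(n)}|\le L$, and followers whose true outputs must obey $|x_{i1}^{(n)}|\le M_i$, where $M_i>L$.

a) \emph{The optimal error, with its constant.} Give follower $j$ the length $(2\,n!\,\delta_j/M_j)^{1/n}$, and let $T_i$ be the least total length of the followers strictly between the leader and $i$. For $\delta^{1/(n+1)}\ll T_i\ll1$, the minimax error of follower $i$ is asymptotic to that of a single exactly known integrator chain that sees the leader without noise but with delay $T_i$ (Theorem \ref{thm1}). For second-order agents with common bounds $\delta$ and $M$, the optimal error at depth $D$ in this range is
\[
(1+o(1))\,\frac{2L(M+L)}{M(M-L)}\,\delta D^2 .
\]
For $n\ge3$ the constant is characterized as the value of the single-agent problem and bounded explicitly, but is not found in closed form.

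b) \emph{The optimal order, at every depth.} The minimax error at depth $D$ has order $\min\{1,\delta D^n\}$. It is attained by ADRC controllers that are linear and time-invariant after start-up, have at most $4n-1$ states, and are tuned by depth (Theorem \ref{thm2}). Thus, as $\delta\to0$, the error can be made to vanish if and only if $\delta D^n\to0$.

Several ingredients come from elsewhere. The normal form is that of \cite{guowu,source}, and the ESO tuning is that of \cite{gao}. The time scale $(\delta/M)^{1/n}$ and the use of indistinguishable signals are familiar from robust differentiation \cite{levant,seeber}. Signalling through the plant goes back to Witsenhausen \cite{witsenhausen}. ESOs were combined with one-bit messages over dedicated channels in \cite{ran}. The delay per hop is a worst-case counterpart of the information velocity of relay chains, for which see \cite{domanovitz}.

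Section \ref{sec2} formulates the problem. Section \ref{sec3} constructs the protocols and proves the two theorems. Section \ref{sec4} evaluates the result for second-order agents, and Section \ref{sec5} concludes.

\section{Problem formulation and preliminaries}\label{sec2}

The Euclidean norm is $\|\cdot\|$. Taylor polynomials have degree $n-1$, and bounds on $n$-th derivatives and inputs hold almost everywhere. For a stable proper transfer function $G$, $\|G\|_1$ is the total variation of its impulse response, which is its $L^\infty$ gain. This norm is submultiplicative, is unchanged by $s\mapsto as$ for $a>0$, and satisfies
\begin{equation}\label{lag}
\|s^k(1+as)^{-l}\|_1\le(2/a)^k,\qquad 0\le k\le l.
\end{equation}
Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a polynomial $\Pi$ of degree less than $n$, $S>0$ and $t\ge0$, the Leibniz rule gives
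\begin{equation}\label{cut}
\Big|\frac{d^l}{dt^l}\big[\psi(t/S)\Pi(t)\big]\Big|\le C_n\sum_{k=0}^{n-1}|\Pi^{(k)}(0)|S^{k-l},\qquad 0\le l\le n.
\end{equation}

The leader has index $0$ and the followers have indices $1,\dots,m$. The set of in-neighbors of follower $i$ in a directed graph $\mathcal G$ is $\mathcal N_i$.

\begin{assumption}\label{a1}
$\mathcal G$ has a directed path from the leader to every follower.
\end{assumption}

The \emph{depth} $D_i$ is the least number of edges in such a path to $i$. The agents are those of \cite{source}, with $n\ge2$:
\begin{equation}\label{plant}
\begin{cases}
\dot x_{ik}=x_{i,k+1}+h_{ik}(x_{i1},\dots,x_{ik},d_i),& k=1,\dots,n-1,\\
\dot x_{in}=h_{in}(x_{i1},\dots,x_{in},d_i)+u_i,\\
y_i=x_{i1}+w_i .
\end{cases}
\end{equation}
The leader satisfies $y_0^{(n)}=u_0$ and has state $x_0=(y_0,\dots,y_0^{(n-1)})$.

\begin{assumption}\label{a2}
The unknown function $h_{ik}$ is of class $C^{n+1-k}$. On the ball of radius $R$, it and its partial derivatives up to that order are bounded by $\mathcal H(R)$, where $\mathcal H(R)\ge1+R$ is a given function. Moreover, $d_i\in C^n$, $|d_i^{(l)}|\le\alpha$ for $0\le l\le n$, $\|x_i(0)\|\le\alpha$, $\|x_0(t)\|\le\alpha$ and $|u_0|\le L$. The noise $w_i$ is a Borel function with $|w_i(t)|\le\delta_i$ for all $t$.
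\end{assumption}

A \emph{scenario} is any choice of system functions, initial states, disturbances, noises and leader that satisfies Assumption \ref{a2}.

Put $z_i=(x_{i1},\dot x_{i1},\dots,x_{i1}^{(n-1)})$. This is the transformation of \cite{source} with the noise left out. Successive differentiation gives $z_{ik}=x_{ik}+\varphi_{ik}(x_{i1},\dots,x_{i,k-1},d_i,\dots,d_i^{(k-2)})$ with $\varphi_{ik}\in C^{n+2-k}$. This map is triangular and hence invertible. One more differentiation gives
\begin{equation}\label{normal}
x_{i1}^{(n)}=f_i(t,z_i)+u_i ,
\end{equation}
where the total disturbance $f_i$ is $C^1$. On bounded sets of $z_i$, the state $x_i$, the function $f_i$ and its first partial derivatives are bounded uniformly in time and over scenarios. The initial values $z_i(0)$ are also uniformly bounded.

We limit $f_i+u_i$, the input that remains after compensation of the total disturbance. For a second-order vehicle this is a limit on acceleration. Limits on $u_i$ itself are discussed in Remark \ref{remact}.

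\begin{definition}\label{def1}
A \emph{protocol} is a family of causal maps $u_i=\mathcal K_i(y_i,(y_j)_{j\in\mathcal N_i})$ from locally bounded Borel signals to measurable inputs bounded by some constant, which may depend on the protocol. Causality means that signals that agree on $[0,t)$ produce inputs that agree on $[0,t)$. A protocol is \emph{admissible} if:
\begin{enumerate}
\item in every scenario closed-loop solutions exist, and each of them extends to $[0,\infty)$;
\item there is a time after which all solutions in all scenarios satisfy
\begin{equation}\label{limit}
|x_{i1}^{(n)}|\le M_i,\qquad i=1,\dots,m.
\end{equation}
\end{enumerate}
Its \emph{error} $E_i$ is the infimum of the numbers $E$ such that $|x_{i1}-y_0|\le E$ after some time common to all scenarios and solutions. The \emph{minimax error} $E_i^*$ is the infimum of $E_i$ over admissible protocols.
\end{definition}

Protocols may be nonlinear, discontinuous, time-varying and different from agent to agent. They may have unlimited memory, and may be designed with full knowledge of $\mathcal G$ and of all bounds.

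\begin{assumption}\label{a3}
$L<\underline M\le M_i\le\overline M$ and $\kappa\delta\le\delta_i\le\delta$ for all $i$, where $\alpha,L,\kappa,\delta>0$.
\end{assumption}

We call $n,\alpha,L,\underline M,\overline M,\kappa,\mathcal H$ the \emph{data}. The letters $c,C$ denote positive constants that depend only on the data and on stated tolerances. They never depend on $m$, $\mathcal G$ or $\delta$.

Define the hop times and the travel times by $\tau_0=T_0=0$ and
\begin{equation}\label{times}
\tau_j=\Big(\frac{2\,n!\,\delta_j}{M_j}\Big)^{1/n},\qquad
T_i=\min_{0=j_0\to j_1\to\dots\to j_k=i}\ \sum_{l=0}^{k-1}\tau_{j_l}.
\end{equation}
Then $T_i=\min_{j\in\mathcal N_i}(T_j+\tau_j)$, and
\begin{equation}\label{depth}
c\,\delta^{1/n}(D_i-1)\le T_i\le C\delta^{1/n}(D_i-1).
\end{equation}

The network will be compared with a pursuit problem with delayed information, of the kind studied in \cite{petrosjan}. Let $\mathcal W(M)$ be the set of $C^{n-1}$ functions on $\mathbb R$ that vanish on $(-\infty,0]$ and whose $(n-1)$-th derivative is $M$-Lipschitz.

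\begin{definition}
A \emph{tracker with delay} $T$ is a map $\mathcal S:\mathcal W(L)\to\mathcal W(M)$ such that $g=g'$ on $(-\infty,t]$ implies $\mathcal Sg=\mathcal Sg'$ on $(-\infty,t+T]$. For $L=T=1$ and $M=\mu>1$, set
\[
\gamma_n(\mu)=\inf_{\mathcal S}\ \sup_{g\in\mathcal W(1)}\ \sup_{t\ge0}|\mathcal Sg(t)-g(t)|.
\]
Let $\gamma_n^N(\mu)$ be the same quantity with $t$ restricted to $[0,N]$.
\end{definition}

By scaling, the value for general $L,M,T$ is $\gamma_n(M/L)LT^n$. Replacing $\mathcal Sg$ by $(\mathcal Sg-\mathcal S(-g))/2$ does not increase the error, so trackers may be taken odd. An odd tracker satisfies $\mathcal S0=0$.

\begin{lemma}\label{game}
The function $\gamma_n$ is continuous on $(1,\infty)$, and $\gamma_n^N\to\gamma_n$ uniformly on compact subsets as $N\to\infty$. Let $\ell>0$ solve $\sum_{k=0}^{n-1}\prod_{l\ne k}\frac{l+1/\ell}{|l-k|}=\mu$, where $0\le l\le n-1$. Then
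\begin{equation}\label{gbounds}
\frac{1}{n!}\big(1-\mu^{-1/(n-1)}\big)^{1-n}\le\gamma_n(\mu)\le\frac1{n!}\prod_{k=1}^{n-1}(1+k\ell).
\end{equation}
In particular, $\gamma_n\ge1/n!$ and $\gamma_n(\mu)\to1/n!$ as $\mu\to\infty$. Furthermore,
\begin{equation}\label{g2}
\gamma_2(\mu)=\frac{\mu+1}{2(\mu-1)}.
\end{equation}
\end{lemma}

\begin{proof}
The sum that defines $\ell$ decreases strictly from $\infty$ to $1$ as $\ell$ increases. Hence $\ell$ exists, and $\ell\to0$ as $\mu\to\infty$. Let $\mathcal Sg(t)$ be the value at $t$ of the polynomial that interpolates $g$ at the points $t-1-k\ell$, $0\le k<n$. The absolute values of the Lagrange weights add up to $\mu$, so $\mathcal S$ is a tracker. The interpolation remainder gives the upper bound.

For an odd tracker and $g=t_+^n/n!$, the function $\mathcal Sg$ vanishes up to time $1$. The error at $t\ge1$ is therefore at least $(t^n-\mu(t-1)^n)/n!$. The choice $t=(1-\mu^{-1/(n-1)})^{-1}$ gives the lower bound.

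Convex combinations of trackers show that $\gamma_n$ and $\gamma_n^N$ are convex in $\mu$. They are finite, hence continuous. The set $\mathcal W(\mu)$ is compact under locally uniform convergence. The trackers form a closed subset of the product $\mathcal W(\mu)^{\mathcal W(1)}$, which is compact by Tychonoff's theorem. If $\gamma>\sup_N\gamma_n^N(\mu)$, the sets of trackers with error at most $\gamma$ on $[0,N]$ are nonempty, closed and nested. They have a common element, so $\gamma_n(\mu)\le\gamma$. Thus $\gamma_n^N$ increases to $\gamma_n$, and Dini's theorem gives uniformity.

For $n=2$ we have $\ell=2/(\mu-1)$, so the upper bound equals the right side of \eqref{g2}. Conversely, let $\mathcal S$ have finite error $\gamma$, and let $g_0=-t_+^2/2$. Since $e_0=\mathcal Sg_0-g_0$ is bounded, for each $\epsilon\in(0,1)$ there is $s\ge0$ with $\dot e_0(s+1)\le\epsilon$. Put $g_1=g_0+(t-s)_+^2\in\mathcal W(1)$ and $e_1=\mathcal Sg_1-g_1$. Since $\mathcal Sg_1=\mathcal Sg_0$ up to time $s+1$,
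\[
e_1(s+1)\le\gamma-1,\qquad \dot e_1(s+1)\le\epsilon-2,\qquad \ddot e_1\le\mu-1\ \text{ on }[s+1,\infty).
\]
Hence $-\gamma\le\inf e_1\le\gamma-1-(2-\epsilon)^2/(2\mu-2)$. Letting $\epsilon\to0$ proves \eqref{g2}.
\end{proof}

The next filter reproduces polynomials and has gain close to one.

\begin{lemma}\label{filter}
For $0<\nu\le1$, let $q(s)=(s+\nu)^n(s+1)^{n+1}$, let $q_0$ be the sum of its terms of degree at most $n$, and let $Q=q_0/q$. Then $\|Q\|_1\le1+C_n\nu$, and both $s^nQ$ and $(1-Q)/s^n$ are stable and proper.
\end{lemma}

\begin{proof}
We have $q(\nu p)=\nu^n(1+p)^n(1+\nu p)^{n+1}$. Hence $q_0(\nu p)=\nu^n[(1+p)^n+\nu q_1(p)]$, where $q_1$ has degree at most $n$ and coefficients bounded independently of $\nu$. Therefore
\[
Q(\nu p)=(1+\nu p)^{-n-1}\big[1+\nu q_1(p)(1+p)^{-n}\big],
\]
and \eqref{lag} gives the bound. The other claims hold because $\deg q_0\le n$ and $s^{n+1}$ divides $q-q_0$.
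\end{proof}

\section{ADRC consensus protocols design and the main results}\label{sec3}

Each follower builds a reference $\rho_i$ from the output of one neighbor and tracks it by a local ADRC loop. We describe the loop first, and then two ways of building the reference. Fix $\eta\in(0,1/4)$ so small that
\[
L':=(1+\eta)^3L<(1-2\eta)\underline M ,
\]
and fix $\nu$ so that $\|Q\|_1\le1+\eta/2$. Throughout, $\delta$ is small.

\subsection{The local loop}

Take the observer gain $r=\delta^{-2/(2n+1)}$, so that
\begin{equation}\label{gain}
\delta r^n=r^{-1/2},\qquad r^{-n-1}=\delta r^{-1/2}.
\end{equation}
Up to the time $t_r=n/r$, follower $i$ applies $u_i=0$. It forms the polynomial $\Pi_i$ of degree less than $n$ that interpolates $y_i$ at $0,1/r,\dots,(n-1)/r$. For small $\delta$, both $z_i$ and $f_i$ are bounded on $[0,t_r]$ by a constant of the data. So at the nodes, $\Pi_i$ differs from the Taylor polynomial of $x_{i1}$ at $0$ by at most $C(r^{-n}+\delta)\le Cr^{-n}$. It follows that
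\begin{equation}\label{init}
|x_{i1}^{(k)}-\Pi_i^{(k)}|\le Cr^{k-n}\quad\text{on }[0,t_r],\qquad 0\le k<n.
\end{equation}
In particular, the coefficients of $\Pi_i$ are bounded. Define
\begin{equation}\label{start}
\rho_i(t)=\psi(t/S)\Pi_i(t)\quad(0\le t\le2S),\qquad Y(t)=\big(1-\psi(t/S-2)\big)y_0(t).
\end{equation}
Thus $\rho_i$ comes to rest at time $2S$. Also $Y=0$ on $(-\infty,3S]$ and $Y=y_0$ on $[4S,\infty)$. By \eqref{cut} and the bound on $x_0$, we can fix $S\ge1$ so that $|\rho_i^{(n)}|\le L$ on $[0,2S]$ and $|Y^{(n)}|\le(1+\eta)L$.

From time $t_r$ on, the follower runs the following ESO, started at zero, and control:
\begin{equation}\label{eso}
\begin{cases}
\dot{\hat e}_{k}=\hat e_{k+1}+\binom{n+1}{k}r^k(y_i-\rho_i-\hat e_1),\qquad k=1,\dots,n-1,\\[2pt]
\dot{\hat e}_{n}=\hat e_{n+1}+v_i+(n+1)r^n(y_i-\rho_i-\hat e_1),\\[2pt]
\dot{\hat e}_{n+1}=r^{n+1}(y_i-\rho_i-\hat e_1),\\[2pt]
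v_i=-\hat e_{n+1}-\sum_{k=1}^n\binom{n}{k-1}(\nu r)^{n-k+1}\hat e_k,\qquad u_i=\rho_i^{(n)}+v_i .
\end{cases}
\end{equation}

\begin{lemma}\label{local}
Let $R>0$. Suppose that $\rho_i$ is given by \eqref{start} on $[0,2S]$, that $\rho_i^{(n-1)}$ is Lipschitz on $[0,\infty)$, and that $|\rho_i|\le R$ and $|\rho_i^{(n)}|\le(1-\eta)M_i$ on $[2S,\infty)$. There are $c,C$, depending on the data, $\eta$ and $R$, with the following property. If $\delta\le c$, the solution of \eqref{plant}, \eqref{eso} is global, $\|x_i\|+|u_i|\le C$, and for $t\ge1$
\begin{equation}\label{localbounds}
|x_{i1}-\rho_i|\le(1+\eta)\delta_i,\qquad |y_i-\rho_i|\le(2+\eta)\delta_i,\qquad |x_{i1}^{(n)}|\le M_i .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\rho_i$ and $\rho_i^{(n)}$ also bound the intermediate derivatives, by the Landau--Kolmogorov inequality. Write $e=x_{i1}-\rho_i$ and $f(t)=f_i(t,z_i(t))$, and put
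\[
\zeta=\big(r^ne,\dots,re^{(n-1)},\ r^n\hat e_1,\dots,r\hat e_n,\ \hat e_{n+1}-f\big).
\]
Then $e^{(n)}=f+v_i$ is a fixed linear function of $\zeta$, and
\begin{equation}\label{zeta}
\dot\zeta=r\mathcal A\zeta+r^{n+1}\mathcal B_1w_i+\mathcal B_2\dot f ,
\end{equation}
with matrices independent of $r$. By the separation principle, $\mathcal A$ has the characteristic polynomial $q$ and is Hurwitz. By \eqref{init}, $\|\zeta(t_r)\|\le C$.

As long as $\|(e,\dots,e^{(n-1)})\|\le1$, the state $z_i$ is bounded and $|\dot f|\le C(1+\|\zeta\|)$. For large $r$, a quadratic Lyapunov function for $\mathcal A$ and \eqref{gain} then give
\begin{equation}\label{zbound}
\|\zeta(t)\|\le C\exp(-cr(t-t_r))+Cr^{-1/2}.
\end{equation}
This implies $\|(e,\dots,e^{(n-1)})\|\le C/r<1$. Hence the solution is global and \eqref{zbound} holds for all $t\ge t_r$. Consequently $x_i$, $\dot f$ and $u_i=\rho_i^{(n)}+e^{(n)}-f$ are bounded by $C$. For $t\ge1$ we get $|e^{(n)}|\le Cr^{-1/2}\le\eta M_i$, which is the last claim in \eqref{localbounds}.

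It remains to find the gain from $w_i$ to $e$. Take $r=1$ first. After $v_i$ is substituted, $\hat e_{n+1}$ does not occur on the right side of any observer equation. So the characteristic polynomial of the controller has the form $sp_1(s)$. Its transfer function from $e+w_i$ to $v_i$ is $-p_0/(sp_1)$, with $\deg p_0\le n$. The closed-loop polynomial is $s^{n+1}p_1+p_0=q$, which forces $p_0=q_0$. For general $r$, the transfer function from $w_i$ to $e$ is therefore $-Q(s/r)$. Variation of constants in \eqref{zeta} now gives, for $t\ge1$,
\[
|e(t)|\le\|Q\|_1\delta_i+Cr^{-n-1}\le(1+\eta/2)\delta_i+C\delta r^{-1/2}.
\]
For small $\delta$ this proves the first claim, and the second follows from it.
\end{proof}

To conform to Definition \ref{def1}, we saturate $u_i$ above the bound in Lemma \ref{local}. We also set $u_i=0$ from the first moment at which an instruction below is undefined. The proofs show that neither provision is ever active in closed loop.

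\subsection{Protocol A: signalling through motion}

Give each follower $i$ a parent $j\in\mathcal N_i$ with $T_i=T_j+\tau_j$. This defines a tree rooted at the leader. Followers with $T_i>1$ keep $\rho_i=0$ after time $2S$. The others relay a digital description of $Y$, one bit at a time. Put
\[
\sigma=\Big(\frac{1+\eta}{1-\eta}\Big)^{1/n},\qquad \vartheta=K\delta^{1/n},\qquad \Theta=(n+1)\vartheta,\qquad t_{il}=l\vartheta+\sigma T_i .
\]
The constant $K$, and $K_1$ below, are fixed in Step 1 of the proof of Theorem \ref{thm1}. Follower $i$ will learn bit number $l$ by time $t_{il}$.

\emph{Encoding.} The children of the leader round $Y(k\Theta)/(2L\Theta^n)$ to a nearest integer $Z_k$, all by the same rule. The $n$-th backward difference satisfies $|\nabla^nZ_k|\le1+2^{n-1}<2^n$. It is written as $n+1$ bits $\beta_l\in\{-1,1\}$, where $k(n+1)\le l<(k+1)(n+1)$. Only blocks with $k\Theta>3S$ are sent, since the earlier $Z_k$ are zero. The bits with $l<(k+1)(n+1)$ determine $Z_k$.

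\emph{Reconstruction.} On $[k\Theta,(k+1)\Theta)$, let $\check Y$ be the polynomial of degree less than $n$ with values $2L\Theta^nZ_{k'}$ at $k'\Theta$, for $k-n<k'\le k$. Set
\[
\tilde Y=Q(K_1\Theta s)\check Y,\qquad \phi_i=\mathcal S_i\tilde Y .
\]
Here $\mathcal S_i:\mathcal W(L')\to\mathcal W((1-2\eta)M_i)$ is an odd tracker with delay $\sigma T_i+\Theta$ and with error at most
\begin{equation}\label{trackerr}
\Big[\gamma_n\Big(\frac{(1-2\eta)M_i}{L'}\Big)+\eta\Big]L'(\sigma T_i+\Theta)^n .
\end{equation}

\emph{Transmission.} From time $2S$ until its first bit, follower $i$ uses $\rho_i=\phi_i$. To send $\beta_l$, it continues $\rho_i$ in a $C^{n-1}$ way by
\begin{equation}\label{pulse}
\rho_i^{(n)}=(1-\eta)M_i\beta_l\quad\text{on }[t_{il},t'],\qquad t'=t_{il}+\sigma\tau_i .
\end{equation}
With $\Pi$ the Taylor polynomial of $\rho_i-\phi_i$ at $t'$, it then returns to $\phi_i$ by
\begin{equation}\label{return}
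\rho_i(t)=\phi_i(t)+\psi\big(4(t-t')/\vartheta\big)\Pi(t)\quad\text{on }[t',t_{i,l+1}].
\end{equation}

\emph{Reception.} Let the parent of $i$ be a follower $j$, so that $t_{il}=t_{jl}+\sigma\tau_j$. Let $\Pi_{jl}$ be the Taylor polynomial of $\phi_j$ at $t_{jl}$. Follower $i$ takes as $\beta_l$ the sign of
\begin{equation}\label{decode}
y_j(t_{il})-\Pi_{jl}(t_{il}).
\end{equation}

This protocol needs a common clock. Each follower must know its own design parameters and those of its parent.

\subsection{Protocol B: linear filters tuned by depth}

Give each follower of depth $k$ a parent of depth $k-1$. Let $\langle k\rangle$ be the largest power of two that divides $k$. With constants $A,J\ge1$ fixed in the proof of Theorem \ref{thm2}, put
\[
a_k=A\delta^{1/n}\langle k\rangle^{3/4},\qquad \Lambda_k=\sum_{j=1}^ka_j,\qquad F_k=(1+a_ks)^{-n},\qquad \Phi_k=F_1\cdots F_k .
\]
Let $B_k$ be the Taylor polynomial of $(1+J\Lambda_ks)^{n-1}/\Phi_k(s)$ at $s=0$. Define
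\begin{equation}\label{linear}
P_0=1,\qquad P_k=\frac{B_k(s)}{(1+J\Lambda_ks)^{n-1}},\qquad W_k=\frac{F_kP_k}{P_{k-1}} .
\end{equation}
From time $2S$ on, a follower of depth $k$ with $\delta k^n\le1$ obtains $\rho_i$ by passing the measured output of its parent through $W_k$, from zero initial state. At depth one it filters $Y$ instead. Deeper followers keep $\rho_i=0$. After time $4S$, each controller is linear and time-invariant and has at most $(3n-2)+(n+1)=4n-1$ states.

\subsection{The main results}

Let $\Gamma_i=\gamma_n(M_i/L)\,L\,T_i^n$, the value of the single-agent problem with delay $T_i$.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\varepsilon$ and the data, such that the following statements hold for $\delta\le c$.

(i) Protocol A, with $\eta$ small enough, is admissible and satisfies $\|x_i\|+|u_i|\le C$ for all $i$ and $t\ge0$. Every follower with $T_i\le1$ has
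\[
E_i\le(1+\varepsilon)\Gamma_i+C\delta .
\]

(ii) Under every admissible protocol, every follower with $C\delta^{1/(n+1)}\le T_i\le c$ has
\[
E_i\ge(1-\varepsilon)\Gamma_i .
\]

Consequently, $E_i^*/\Gamma_i\to1$ as $T_i\to0$ and $\delta^{-1/(n+1)}T_i\to\infty$, uniformly over graphs.
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (i), and Steps 3--5 prove (ii).

{\bf Step 1: The references built from the correct bits satisfy the hypotheses of Lemma \ref{local} and are close to $Y$.}

The interpolation remainder and the rounding error give $|\check Y-Y|\le C_nL\Theta^n$. Write $\check Y=Y+(\check Y-Y)$ and apply Lemma \ref{filter}:
\begin{align*}
|\tilde Y^{(n)}|&\le\|Q\|_1(1+\eta)L+K_1^{-n}\|s^nQ\|_1C_nL,\\
|\tilde Y-Y|&\le2L(K_1\Theta)^n\|(1-Q)/s^n\|_1+2C_nL\Theta^n .
\end{align*}
Fix $K_1$ so that the first bound is at most $L'$. Then $\tilde Y\in\mathcal W(L')$, so $\phi_i$ is defined. Since $\tilde Y$ vanishes up to time $3S$ and $\mathcal S_i$ is odd, $\phi_i$ also vanishes up to time $3S$.

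During the pulse \eqref{pulse} we have $|(\rho_i-\phi_i)^{(k)}|\le2\overline M(\sigma\tau_i)^{n-k}$ for $0\le k\le n$. Take $K$ so large that $\sigma\tau_i\le\vartheta/2$ for all $i$. Then the correction in \eqref{return} vanishes, with all its derivatives, by the start of the next pulse. By \eqref{cut}, its size is at most $C\vartheta^n$. Its $n$-th derivative is at most $C\tau_i/\vartheta\le C/K$, where $C$ does not depend on $K$. Enlarge $K$ so that $C/K\le\eta\underline M$. Then, for $t\ge2S$,
\begin{equation}\label{refbounds}
|\rho_i^{(n)}|\le(1-\eta)M_i,\qquad |\rho_i-\phi_i|+|\tilde Y-Y|\le C\delta .
\end{equation}
Since $|Y|\le\alpha$ and $T_i\le1$, \eqref{trackerr} and \eqref{refbounds} bound $|\rho_i|$ by a constant $R$.

{\bf Step 2: Every bit is received correctly and in time.}

A child of the leader knows $\beta_l$ by time $l\vartheta$. Suppose that follower $j$ knows each $\beta_l$ by time $t_{jl}$. The restriction of $\phi_j$ to $[0,t]$ depends only on the $Z_k$ with $(k+1)\Theta\le t-\sigma T_j$. The last bit of such a $Z_k$ reaches $j$ by time $t-\vartheta$. So $j$ generates the reference of Step 1 causally, and Lemma \ref{local} applies to it.

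Taking $t=t_{jl}$ shows also that $\Pi_{jl}$ depends only on bits with index less than $l$. A child $i$ of $j$ that has received these bits can therefore evaluate \eqref{decode}. By \eqref{pulse} and \eqref{times},
\[
\rho_j(t_{il})-\Pi_{jl}(t_{il})=\beta_l(1-\eta)M_j\frac{(\sigma\tau_j)^n}{n!}=(2+2\eta)\delta_j\beta_l .
\]
Since $|y_j-\rho_j|\le(2+\eta)\delta_j$, the sign of \eqref{decode} is $\beta_l$. Induction on $l$, and then along the tree, proves the claim.

Lemma \ref{local} now applies to every follower. It gives admissibility and the bound on $\|x_i\|+|u_i|$. For $t\ge4S$ and $T_i\le1$, the error $|x_{i1}-y_0|$ is at most \eqref{trackerr} plus $C\delta$. Moreover, $(\sigma T_i+\Theta)^n\le(1+\eta)\sigma^nT_i^n+C\delta$. Since $\gamma_n$ is continuous and at least $1/n!$, statement (i) follows for small $\eta$.

{\bf Step 3: In an auxiliary loop, information needs time $\lambda T_j$ to reach follower $j$.}

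Fix an admissible protocol, with input bound $U$, and a follower $i$ with $E_i<\infty$. Let $E>E_i$. Choose $t_*$ such that \eqref{limit} and $|x_{i1}-y_0|\le E$ hold for $t\ge t_*$, for all solutions in all scenarios. Let $\eta\in(0,1/4)$, $N\ge1$ and $0<T\le T_i$, and put
\[
\lambda=1-\eta,\qquad \theta=\eta T,\qquad t_1=t_*+NT .
\]
Assume that
\begin{equation}\label{range}
C_1\delta^{1/(n+1)}\le T\le c_1 ,
\end{equation}
where $C_1$ is large and $c_1$ is small, depending on $\eta$, $N$ and the data. In particular, $2\max_j\tau_j\le\theta\le1$.

The \emph{windows} of follower $j$ are the intervals
\[
[s_{jk},\,s_{jk}+\lambda\tau_j],\qquad s_{jk}=t_*+k\theta+\lambda T_j,\qquad k=0,1,\dots
\]
Choose a locally finite set of \emph{refresh times} for $j$. It contains $0$ and the endpoints of the windows, and no interior point of a window. Outside the windows its gaps are at most $\varsigma$, where $U\varsigma^n/n!\le\eta\kappa\delta/2$.

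Given $g\in\mathcal W(L)$, define a \emph{run} on $[0,t_1]$ as follows. The leader is $y_0(t)=g(t-t_*)$, and the inputs are produced by the protocol. The function $\xi_j$ solves $\xi_j^{(n)}=u_j$ from zero initial data. The signal $y_j(t)$ is the value at $t$ of the Taylor polynomial of $\xi_j$ at the latest refresh time of $j$ not exceeding $t$. Between two successive refresh times of the network, all the $y_j$ are determined by the past. By causality, the run exists and is unique.

We claim that
\begin{equation}\label{cone}
g=g'\text{ on }[0,k\theta]\quad\Longrightarrow\quad \xi_j=\xi_j'\text{ on }[0,\min\{s_{jk},t_1\}]\text{ for every follower }j,
\end{equation}
where primes refer to the run of $g'$. Call a refresh time $s\le s_{jk}$ of $j$ \emph{bad} if the Taylor polynomials of $\xi_j$ and $\xi_j'$ at $s$ differ.

Suppose that a signal $y_l$ read by $j$ differs between the two runs at a time $t<s_{jk}$. Then $l\ne0$, because $0\in\mathcal N_j$ implies $s_{jk}=t_*+k\theta$. Since $T_j\le T_l+\tau_l$, we have $t<s_{lk}+\lambda\tau_l$. Hence the latest refresh time of $l$ not exceeding $t$ is at most $s_{lk}$, and it is bad.

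By causality, a bad time $s$ of $j$ requires such a difference at some $t<s$. So every bad time is preceded by an earlier one. By local finiteness there are no bad times. Therefore all signals read by $j$ agree before $s_{jk}$, which proves \eqref{cone}.

{\bf Step 4: Every run is a closed-loop solution in some scenario.}

On $[0,t_1]$ the state of the leader is at most $CNT$. Continue $y_0$ beyond $t_1$ by its Taylor polynomial multiplied by $\psi(t-t_1)$. By \eqref{cut}, this leader satisfies Assumption \ref{a2} if $c_1$ is small.

Let $\Delta_j=\xi_j-y_j$. Outside the windows, $|\Delta_j|\le\eta\delta_j/2$. On a window, $\Delta_j$ starts from zero together with its first $n-1$ derivatives; at the right endpoint we use its left limit. Let $t^\sharp$ be the first time at which the oscillation of some $\Delta_j$ over the elapsed part of a window reaches $(2-\eta)\delta_j$. Put $t^\sharp=t_1$ if there is no such time in $[0,t_1]$.

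For a window that begins before $t^\sharp$, let $-b_{jk}$ be the midpoint of the range of $\Delta_j$ on its part up to $t^\sharp$. For later windows put $b_{jk}=0$. The range contains zero, so
\[
|b_{jk}|\le(1-\eta/2)\delta_j,\qquad |\Delta_j+b_{jk}|\le(1-\eta/2)\delta_j\ \text{ on that part of the window.}
\]
Let $b_j(t)$ equal $b_{jk}$ on window $k$, and $b_{j0}$ before the first window. Join successive values by a rescaled copy of $\psi$. The gaps between windows have length at least $\theta/2$. Hence $|b_j|\le(1-\eta/2)\delta_j$ and, for large $C_1$,
\begin{equation}\label{offset}
|b_j^{(l)}|\le C\delta\theta^{-n-1}\le\min\{\alpha,\eta L\},\qquad 1\le l\le n+1 .
\end{equation}

Consider the scenario
\[
h_{j1}=d_j,\quad h_{j2}=\dots=h_{jn}=0,\quad d_j=\dot b_j,\quad x_j(0)=(b_{j0},0,\dots,0),
\]
with $w_j=y_j-\xi_j-b_j$ on $[0,t^\sharp]$ and $w_j=0$ afterwards. The bounds above show that it satisfies Assumption \ref{a2}. In this scenario the inputs of the run give $x_{j1}=\xi_j+b_j$, and the measured outputs are those of the run. So the run is a closed-loop solution on $[0,t^\sharp]$. It does not matter that $b_j$ was chosen after the run, because the guarantees of the protocol cover every scenario.

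By admissibility this solution extends to $[0,\infty)$, and so it satisfies \eqref{limit} on $[t_*,t^\sharp]$. On a window $b_j$ is constant, so $|\Delta_j^{(n)}|=|x_{j1}^{(n)}|\le M_j$ there. The oscillation of $\Delta_j$ on the window, up to $t^\sharp$, is thus at most
\begin{equation}\label{osc}
\int_0^{\lambda\tau_j}\frac{M_jt^{n-1}}{(n-1)!}\,dt=2\lambda^n\delta_j<(2-\eta)\delta_j .
\end{equation}
The threshold is never reached, and $t^\sharp=t_1$. By \eqref{offset} and the choice of $t_*$, every run satisfies
\begin{equation}\label{run}
|\xi_i^{(n)}|\le(1+\eta)M_i,\qquad |\xi_i-y_0|\le E+\delta\qquad\text{on }[t_*,t_1].
\end{equation}

{\bf Step 5: The protocol yields a tracker with delay.}

Write $\xi_i^g$ for the function $\xi_i$ in the run of $g$. Set $\mathcal Sg=0$ on $(-\infty,0]$ and
\[
\mathcal Sg(t)=\tfrac12\big(\xi_i^{g}-\xi_i^{-g}\big)(t_*+t),\qquad 0\le t\le NT,
\]
and continue $\mathcal Sg$ by its Taylor polynomial at $NT$. By \eqref{cone} with $k=0$, the function $\mathcal Sg$ vanishes on $[0,\lambda T]$. By \eqref{run}, it belongs to $\mathcal W((1+\eta)M_i)$, and $|\mathcal Sg-g|\le E+\delta$ on $[0,NT]$.

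If $g=g'$ up to time $t\ge0$, apply \eqref{cone} with $k=\lfloor t/\theta\rfloor$. It gives $\mathcal Sg=\mathcal Sg'$ up to time $t-\theta+\lambda T$. So $\mathcal S$ is a tracker with delay $(1-2\eta)T$, and
\[
E+\delta\ \ge\ \gamma_n^N\big((1+\eta)M_i/L\big)\,L\,(1-2\eta)^nT^n .
\]
For large $C_1$, \eqref{range} gives $\delta\le\eta T^n$. Take $T=T_i$ and let $E$ decrease to $E_i$. By Lemma \ref{game}, statement (ii) follows when $\eta$ is small and $N$ is large.

Finally, $\delta/T_i^n\to0$ in the stated limit. Hence (i) and (ii) give the last assertion.
\end{proof}

\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. There are $c,C>0$, depending only on the data, such that for $\delta\le c$ every follower satisfies
\[
c\min\{1,\delta D_i^n\}\le E_i^*\le C\min\{1,\delta D_i^n\}.
\]
Protocol B is admissible, attains the upper bound for all followers at once, and satisfies $\|x_i\|+|u_i|\le C$.
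\end{theorem}

\begin{proof}
{\bf Step 1: The lower bound.}

Let $T=\min\{T_i,c_1\}$, with $c_1$ small. Suppose first that $T\ge8\max_j\tau_j$. Repeat Steps 3--5 above with $\lambda=1/2$, $\theta=T/4$, $N=1$ and $b_j\equiv0$, and stop when an oscillation reaches $\delta_j$. The lower restriction in \eqref{range} is no longer needed, since \eqref{offset} is trivial. The threshold is not reached, because the integral in \eqref{osc} is now $2^{1-n}\delta_j<\delta_j$. We obtain $\mathcal Sg=0$ on $[0,T/2]$ and $|\mathcal Sg-g|\le E$ on $[0,T]$. The choice $g=Lt_+^n/n!$ gives $E_i\ge L(T/2)^n/n!$. Since $D_i\ge2$ in this case, \eqref{depth} gives the claim.

Suppose next that $T<8\max_j\tau_j$. For small $\delta$ this forces $T=T_i$, so $D_i\le C$ by \eqref{depth}. Take the run with $g=0$ and no windows. It is a closed-loop solution with either of the constant offsets $b_i=\pm\delta_i/2$, the other offsets being zero. The two true outputs differ by $\delta_i$. Hence $E_i\ge\delta_i/2\ge c\,\delta D_i^n$.

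{\bf Step 2: The cascade of filters tracks the leader.}

At most $2^{-l}k$ integers $j\le k$ have $\langle j\rangle=2^l$. Therefore $\Lambda_k\le CA\delta^{1/n}k$. In the variable $p=J\Lambda_ks$, the coefficient of $p^l$ in $1/\Phi_k$ lies between $0$ and $(n/J)^l/l!$. So the coefficients of $B_k-(1+p)^{n-1}$ are at most $C_n/J$. By \eqref{lag}, we can fix $J$ so that $\|P_k-1\|_1\le\eta$ for all $k$. Then $1/P_k$ is stable and proper, with norm at most $1/(1-\eta)$. Thus $W_k$ is stable and has relative degree $n$.

The product $G_k=W_1\cdots W_k=\Phi_kP_k$ satisfies $\|G_k\|_1\le1+\eta$ and $G_k=1+O(s^n)$. Its impulse response therefore has integral one and vanishing moments of orders $1,\dots,n-1$.

The impulse response of $\Phi_k$ is the density of a sum of independent exponential variables with total mean $n\Lambda_k$. By Minkowski's inequality, its $n$-th moment is at most $n!(n\Lambda_k)^n$. The filter $P_k$ is a combination, with bounded coefficients, of $p^l(1+p)^{1-n}$ for $0\le l<n$. Its $n$-th absolute moment is thus at most $C(J\Lambda_k)^n$. Hence the $n$-th absolute moment of $G_k$ is at most $C\Lambda_k^n$, and Taylor's formula gives
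\begin{equation}\label{cascade}
|G_kY-Y|\le CA^n\delta k^n,\qquad |(G_kY)^{(n)}|\le(1+\eta)^2L .
\end{equation}

{\bf Step 3: The accumulated noise respects the limit \eqref{limit}.}

Number the followers along a branch of the tree by depth, and argue by induction on $k$, for $\delta k^n\le1$. Suppose that Lemma \ref{local} applies at depths $j<k$. Put $\omega_j=y_j-\rho_j$ for $t\ge2S$, and $\omega_j=0$ earlier. Then $|\omega_j|\le3\delta$, and for $t\ge2S$
\[
\rho_k=G_kY+\sum_{j=1}^{k-1}\frac{G_k}{G_j}\,\omega_j,\qquad \frac{G_k}{G_j}=F_{j+1}\cdots F_k\,\frac{P_k}{P_j}.
\]
We have $\|G_k/G_j\|_1\le2$. Among $j+1,\dots,k$ there is an integer $l$ with $\langle l\rangle>(k-j)/2$. Putting all $n$ derivatives on the factor $F_l$ and using \eqref{lag}, we get
\[
\|s^nG_k/G_j\|_1\le2(2/a_l)^n\le C_nA^{-n}\delta^{-1}(k-j)^{-3n/4}.
\]
These bounds are summable because $n\ge2$. Hence
\[
|\rho_k^{(n)}|\le(1+\eta)^2L+C_nA^{-n}.
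\]
Fix $A$ so that the right side is at most $L'$. By \eqref{cascade}, also $|\rho_k-Y|\le C\delta k^n+6\delta k$. The hypotheses of Lemma \ref{local} thus hold at depth $k$, with $R$ independent of $k$. This completes the induction and gives the error bound $C\delta k^n$ for $t\ge4S$. A follower with $\delta k^n>1$ has $\rho_i=0$, so Lemma \ref{local} bounds its error by $\alpha+2\delta$.
\end{proof}

\begin{remark}
The factor $2$ in the hop time \eqref{times} has a simple meaning. One $\delta_j$ is the error in reading the output of follower $j$. The other is an offset of the true output that $j$ itself cannot detect. In Step 4 of the proof of Theorem \ref{thm1}, the mismatched disturbance renews this offset between windows. Under Assumption \ref{a2} a renewal takes time of order $\delta^{1/(n+1)}$. This is the source of the lower restriction on $T_i$ in Theorem \ref{thm1}(ii).
\end{remark}

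\begin{remark}\label{remact}
The lower bounds use \eqref{limit} only to bound $\xi_j^{(n)}=u_j$. They therefore remain valid if \eqref{limit} is replaced by the actuator limit $|u_j|\le M_j$. The inputs of Protocol B are bounded independently of $\delta$ and $\mathcal G$. So the order $\min\{1,\delta D_i^n\}$ is also optimal under any sufficiently large fixed actuator limit, with constants that depend on that limit. Attainment of the exact constant is proved only for the limit \eqref{limit}.
\end{remark}

\section{A second-order example}\label{sec4}

The figures in this section are values of the leading term $\Gamma_i$; they do not come from simulations. Let $n=2$, $L=1$, $M_i=3$ and $\delta_i=\delta$. By Lemma \ref{game}, $\gamma_2(3)=1$, and an optimal tracker with delay $T$ is
\[
\mathcal Sg(t)=2g(t-T)-g(t-2T).
\]
The hop time is $\tau=2\sqrt{\delta/3}$, so $\Gamma_i=\frac43\delta(D_i-1)^2$. At depth $101$ this is about $1.3\times10^4\,\delta$. Adding up the sensor errors along the path would suggest only about $10^2\,\delta$.

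With heterogeneous sensors, the best route need not have the fewest hops. Suppose that one route to a follower has $k$ relays with noise bound $\delta$, and another has $3k$ relays with noise bound $\delta/16$. Their travel times are $k\tau$ and $3k\tau/4$. The longer route reduces the leading term by the factor $9/16$.

\section{Concluding remarks}\label{sec5}

When followers with a limited $n$-th output derivative exchange only noisy outputs, each of them delays information about the leader by $(2\,n!\,\delta_j/M_j)^{1/n}$. For small noise bounds of a common order, and travel times with $\delta^{1/(n+1)}\ll T_i\ll1$, this delay determines the minimax consensus error up to a factor $1+o(1)$. The leading term depends on the graph only through a shortest-path length, and it does not depend on the size of the mismatched uncertainties. At every depth the optimal order is $\min\{1,\delta D^n\}$, and linear ADRC with filters tuned by depth attains it after start-up. Three questions remain open: a closed form for $\gamma_n$ when $n\ge3$, the exact constant for travel times below $\delta^{1/(n+1)}$, and whether a linear protocol can attain the constant of Theorem \ref{thm1}.

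\end{document}
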